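Claude

*Autonomous unpublished manuscript*

Running Head: THE PRICE OF SIMPLICITY

# The price of simplicity in language acquisition: Matching bounds for two-part codes on independent sentences of bounded mean length

**Abstract**

Two-part minimum description length (MDL) has been used to estimate how much positive evidence is needed to acquire a linguistic restriction. How much faster could a different learner be? We answer this question when sentences are independent and identically distributed, the goal is to identify the set of grammatical sentences, and MDL may use any prefix code for generative models in a given class. We first construct a class of computable models, with bounded mean sentence length, on which a simple learner needs $T$ sentences while every code needs at least order $T\log T$ on some models, for arbitrarily large $T$. We then show that this gap is the largest possible. For every class with bounded mean sentence length, countable or not, and every learner that succeeds on it, a single code (not necessarily computable) comes within a logarithmic factor of that learner on every model. Finally, some condition on length is necessary. With very heavy-tailed lengths, there are two languages that Gold's learner distinguishes after two sentences, but that no code identifies even in the limit.

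**Introduction**

A child who never hears a certain construction may eventually conclude that it is ungrammatical. The simplicity principle explains when this should happen. A grammar that excludes the construction takes more bits to state, but it encodes the input more briefly, and it is adopted once the savings cover the cost. Hsu and Chater (2010) turned this account into numerical estimates of learnability. Hsu, Chater and Vitányi (2010) compared the estimates with adult judgments, and set them beside a theorem on exact identification of generative models. They left open how many sentences identification requires.

Their theorem has since been corrected. No algorithm identifies all computable distributions (Bienvenu, Figueira, Monin & Shen, 2018), although every effectively listed family can be identified (Angluin, 1988; Vitányi & Chater, 2017). The learnability estimates raise a separate issue. When MDL needs a very large corpus, the restriction may really be hard to learn. But the code for grammars may have been badly chosen, or two-part coding may itself be inefficient. Only the first explanation supports an argument from the poverty of the stimulus.

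In this paper we measure the inefficiency that remains when the code is chosen as favourably as possible. First, we construct a class on which every code loses a logarithmic factor. Second, we show that no learner can gain more than this when mean sentence length is bounded. Third, we show that without a condition on length, MDL may never retreat from an overgeneral grammar. Formal statements and proofs are in the Appendix.

## Simplicity revisited: Identifying a language from generative models

Sentences are finite binary strings, and logarithms are to base 2. A *generative model* $q$ is a probability distribution on sentences. Its *language* $\mathcal L(q)$ is the set of sentences of positive probability. A corpus $x=(x_1,\dots,x_n)$ consists of independent, identically distributed (i.i.d.) draws from an unknown member of a class $\mathcal P$, and we write $q(x)=\prod_t q(x_t)$. Many members of $\mathcal P$ may share a language, just as speakers who agree about grammaticality may differ in their preferences.

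A *learner* $A$ is any function from corpora to languages. We use two measures of its speed.

- The *learning time* $T_A(q)$ is the least $n\ge1$ such that, for each $m\ge n$, the guess after $m$ sentences equals $\mathcal L(q)$ with probability at least $2/3$.
- The *settling time* $T^*_A(q)$ is the least $n\ge 1$ such that, with probability at least $2/3$, all guesses from the $n$th onward equal $\mathcal L(q)$.

Clearly $T_A\le T^*_A$. Both are finite if $A$ identifies the language in the limit almost surely.

A *code* assigns integer lengths $L(h)$ to the models $h$ in a countable subset of $\mathcal P$, subject to Kraft's inequality $\sum_h2^{-L(h)}\le1$. The *MDL learner* selects a model minimizing

$$L(h)-\log h(x)$$

and reports its language. Ties may be broken in any way. We also consider the *mixture learner*, which adds the scores $2^{-L(h)}h(x)$ within each language and reports the language with the largest total.

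## A logarithmic gap that no code can close

Our first result is the *Logarithmic Gap Theorem*. Informally, there is a class on which a simple learner acquires restrictions after $T$ sentences, while MDL with any code needs order $T\log T$. The models have computable rational probabilities, and satisfy the finite-mean assumption of Hsu, Chater and Vitányi (2010).

*An example*

Take a general grammar containing a series of increasingly rare constructions. For each construction there is a dialect that forbids it. Each dialect also has its own stock of rare verbs, which can occur in two frames. A speaker of the dialect prefers one frame for each of these verbs, by two to one, and different speakers have different preferences. The general grammar has no preferences.

A simple learner ignores the verbs. It forbids a construction once the construction should have occurred twice and has not occurred at all.

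MDL cannot ignore the verbs, because each model of the dialect includes a table of preferences. Until some verb is repeated, the average over all tables predicts the frames exactly as well as the general grammar does. But two-part coding must commit to one table. After $m$ sentences containing these verbs, the commitment typically wastes at least about $\frac12\log m$ bits, whatever the code. This loss must be repaid from the savings due to the missing construction. The number of expected occurrences required therefore grows with the logarithm of the construction's rarity.

The $\frac12\log m$ term is the prefactor in the large deviation estimate of Bahadur and Ranga Rao (1960). Related logarithmic overheads occur in one-shot channel simulation (Braverman & Garg, 2014; Li & El Gamal, 2018). Here an additive loss in code length becomes a multiplicative loss in learning time.

Earlier negative results for MDL concern prediction with specified priors (Poland & Hutter, 2006), or classification with misspecified models (Grünwald & Langford, 2007). The present bound holds for every code on the class, including codes that list every possible speaker.[1]

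## No learner gains more than a logarithm

Our second result is the *Matching Code Theorem*. Take any class, and any learner whose learning times are finite. Then there is one code such that, for every model $q$ with finite mean sentence length $\lambda(q)$,

$$T^*_{\rm MDL}(q)=O(M\log M),\qquad M=T_A(q)+\lambda(q)+1 .$$

The implied constant is absolute.[2] Together, the two theorems show that the worst-case price of two-part coding is logarithmic when mean length is bounded.

This extends earlier positive results in three respects. (1) The speaker's model need not have a code word. Barron and Cover (1991) showed that MDL eventually finds a true model that has one. Here the class may have infinitely many real parameters, and the guarantee holds at every member. (2) One code serves at all sample sizes, and meets a separate deadline for each model. Applying a complete class theorem (Wald, 1950) at a fixed sample size gives a prior that depends on that size. (3) The guarantee concerns the language of the single best model. The closest result we know is that of Ryabko (2017), who showed that a countable mixture from an arbitrary class can match any predictor in asymptotic average log loss. That criterion disregards differences of $o(n)$ bits, which can decide between languages.

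The proof assigns each model a cost that records how often, and how late, the given learner changes its verdict on that model. This is a probabilistic relative of measuring complexity by changes of mind (Kelly, 2007). The cost can be estimated from the corpus. We then build the code greedily, adding weight to any model on which MDL errs too often. Each addition may create errors elsewhere, and the costs ensure that the total weight stays bounded. The division of corpora into layers of similar likelihood ratio follows Ryabko (2017).

## When MDL never retreats

The Matching Code Theorem also describes what MDL can learn given unlimited data. Suppose that each model gives the logarithm of sentence length a finite moment of some order greater than one. Then, whenever any learner identifies the languages of the class in the limit, MDL does so with a suitable code.

Our third result, the *No Retreat Theorem*, shows that order one is the threshold. It concerns two context-free languages differing in a single sentence, which the general grammar produces half of the time. The conservative learner of Gold (1967), which guesses the smaller language until it is contradicted, has settling time at most two. All moments of log length of order less than one are finite. Yet any code that lists the general grammar converges to that grammar, wrongly, for almost every speaker of the smaller language.

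The failure comes from selecting a single model. The mixture learner satisfies the Matching Code Theorem with no condition on length.

## Summary and Conclusions

For i.i.d. sentences of bounded mean length, a learner can improve on two-part MDL by a logarithmic factor, however the models of the class are coded. With a suitable code it can improve by no more. Any larger discrepancy can therefore be removed by changing the code. Without control of sentence length this conclusion fails, and two-part coding can prevent identification altogether.

Several questions remain. We do not know when the matching code can be made computable, whether the mixture learner also needs the logarithmic factor, or what the price becomes when MDL may use models that no speaker in the class could have. Our theorems also leave open the case of a moment of order exactly one.

Footnotes

1. Both lower bounds use the requirement that MDL's hypotheses belong to the class. Adding preference-free models of the restricted languages would remove these particular obstacles. The upper bound is proved under the same requirement.
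2. The constant in our proof is very large. The theorem concerns rates of growth, and does not calibrate estimates in years.

Reference List

Angluin, D. (1988). *Identifying languages from stochastic examples* (Rep. No. YALEU/DCS/RR-614). Yale University.

Bahadur, R. R. & Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics, 31,* 1015-1027.

Barron, A. R. & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory, 37,* 1034-1054.

Bienvenu, L., Figueira, S., Monin, B., & Shen, A. (2018). Algorithmic identification of probabilities is hard. *Journal of Computer and System Sciences, 95,* 98-108.

Braverman, M. & Garg, A. (2014). Public vs private coin in bounded-round information. *Proceedings of ICALP 2014,* 502-513.

Gold, E. M. (1967). Language identification in the limit. *Information and Control, 10,* 447-474.

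Grünwald, P. & Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning, 66,* 119-149.

Hsu, A. S. & Chater, N. (2010). The logical problem of language acquisition: A probabilistic perspective. *Cognitive Science, 34,* 972-1016.

Hsu, A. S., Chater, N., & Vitányi, P. (2010). The probabilistic analysis of language acquisition: Theoretical, computational, and experimental analysis. arXiv:1006.3271.

Kelly, K. T. (2007). Ockham's razor, empirical complexity, and truth-finding efficiency. *Theoretical Computer Science, 383,* 270-289.

Li, C. T. & El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory, 64,* 6967-6978.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability, 18,* 1269-1283.

Poland, J. & Hutter, M. (2006). MDL convergence speed for Bernoulli sequences. *Statistics and Computing, 16,* 161-175.

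Ryabko, D. (2017). Universality of Bayesian mixture predictors. *Proceedings of Algorithmic Learning Theory 2017.* arXiv:1610.08249.

Vitányi, P. & Chater, N. (2017). Identification of probabilities. *Journal of Mathematical Psychology, 76,* 13-24.

Wald, A. (1950). *Statistical Decision Functions.* New York: Wiley.

# Appendix: Proofs of the three theorems

## Proof of the Logarithmic Gap Theorem

Let $a_1,a_2,\dots$ list the sentences in length-increasing lexicographic order.

THEOREM 1 (LOGARITHMIC GAP THEOREM) *There is a countable class $\mathcal P$ of models with uniformly computable rational probabilities, each satisfying $\sum_i i\,q(a_i)\le10$, with the following properties.*

*(a) There is a computable learner $A$ with $T_A$ finite on $\mathcal P$ such that, for every code with $T_{\rm MDL}$ finite on $\mathcal P$, there are $q_i\in\mathcal P$ and $t_i\to\infty$ with*

$$T_A(q_i)\le t_i,\qquad T_{\rm MDL}(q_i)\ge \tfrac1{48}\,t_i\log t_i .$$

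*(b) For every positive function $\omega(t)\to\infty$ there are a subclass, and a learner $A$ with $T_A^*$ finite on it, such that, for every code with $T_{\rm MDL}$ finite on the subclass, there are members $q_i$ and $t_i\to\infty$ with*

$$T^*_A(q_i)\le t_i,\qquad T_{\rm MDL}(q_i)\ge \frac{t_i\log t_i}{\omega(t_i)} .$$

PROOF. *The class.* Call $a_1$ the filler. Divide the remaining sentences, in order, into groups $k=1,2,\dots$. Group $k$ consists of a sentence $z_k$ and *verb sentences* $y_{k,u,b}$, with verb $u\in\{1,\dots,8^k\}$ and frame $b\in\{0,1\}$. Its members have index at most $3\cdot8^k$.

The general model $p$ gives probability $32^{-k}$ to $z_k$. It spreads probability $16^{-k}$ uniformly over the verb sentences of group $k$, and gives the rest to the filler. Let $p_k$ be $p$ conditioned on the sentence not being $z_k$.

For a table $f:\{1,\dots,8^k\}\to\{0,1\}$, obtain $q_{k,f}$ from $p_k$ by multiplying the probability of $y_{k,u,b}$ by $4/3$ if $b=f(u)$, and by $2/3$ otherwise. Let $\mathcal P$ consist of $p$ and all the $q_{k,f}$. The language of $q_{k,f}$ omits only $z_k$. Every member is at most $2p$ pointwise, so its mean index is at most

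$$2\Big(1+\sum_k3\cdot8^k(16^{-k}+32^{-k})\Big)=10 .$$

*Every code is slow.* A code with $T_{\rm MDL}(p)$ finite must list $p$. Fix such a code, and put $n=k\,32^k/4$. We claim that, as $k\to\infty$,

$$\text{the average over } f \text{ of }\ \Pr\nolimits_{q_{k,f}}(\text{MDL is right after } n \text{ sentences})\ \text{ tends to } 0. \tag{1}$$

Choose $f$ uniformly. Apart from the frames in group $k$, the corpus has the same law as under $p_k$. If no verb of group $k$ is repeated, these frames are independent fair bits, as they are under $p_k$. The two laws of the corpus therefore differ in total variation by at most

$$\binom n2\frac{(2\cdot16^{-k})^2}{8^k}\le k^22^{-k}.$$

It suffices to show that, for a corpus $x$ drawn from $p_k$, the probability that some listed $q_{k,g}$ ties or beats $p$ tends to zero.

The number $m$ of verb sentences of group $k$ is binomial with mean at least $k2^k/4$. By Chebyshev's inequality, $m\ge2^k$ with probability tending to one. Condition on everything except their frames. For a fixed table $g$, let $a$ be the number of frames that agree with $g$. Then

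$$\frac{q_{k,g}(x)}{p(x)}=(1-32^{-k})^{-n}\rho_a,\qquad \rho_a=2^a(2/3)^m .$$

The conditional probability of the value $a$ is

$$\binom ma2^{-m}=\frac1{\rho_a}\binom ma\Big(\frac23\Big)^a\Big(\frac13\Big)^{m-a}\le\frac{C_0}{\rho_a\sqrt m},$$

for an absolute constant $C_0$, by Stirling's formula. Since $\rho_{a+1}=2\rho_a$, summation gives

$$\Pr(\rho_a\ge s)\le \frac{2C_0}{s\sqrt m}\qquad(s>0).$$

The model $q_{k,g}$ ties or beats $p$ exactly when $\rho_a\ge2^{L(q_{k,g})-L(p)}(1-32^{-k})^n$. Sum over listed $g$ and apply Kraft's inequality. For $m\ge2^k$, the probability that any of them does so is at most

$$\frac{2C_0\,2^{L(p)}(1-32^{-k})^{-n}}{\sqrt m}\le 2C_0\,2^{L(p)}\,e^{8k/31}\,2^{-k/2}.$$

This tends to zero because $8/31<(\ln2)/2$, which proves (1). Hence, for every large $k$, some $f$ satisfies

$$T_{\rm MDL}(q_{k,f})>k\,32^k/4. \tag{2}$$

*A fast learner.* Take a set $K$ of indices and deadlines $\tau_k\ge2\cdot32^k$ for $k\in K$. After $n$ sentences, the learner finds the least $k\in K$ such that $\tau_k\le n$ and $z_k$ has not occurred. It guesses the language omitting $z_k$. If there is no such $k$, it guesses the full language.

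Under $q_{k,f}$ with $k\in K$, an error at or after $\tau_k$ requires some $z_j$ with $j<k$ to be absent from the first $\tau_k$ sentences. This has probability at most $\sum_{d\ge1}e^{-2\cdot32^d}<1/3$. Thus $T^*_A(q_{k,f})\le\tau_k$.

For (a), use all $k$, with $\tau_k=2\cdot32^k$. Under $p$, the error probability at any one time is at most $\sum_{d\ge0}e^{-2\cdot32^d}<1/3$, so $T_A(p)=1$. Since $\tau_k\log\tau_k\le12k\,32^k$, the claim follows from (2).

For (b), choose $K=\{\kappa_1<\kappa_2<\cdots\}$ so that $\omega(t)\ge24(i+1)$ whenever $t\ge32^{\kappa_i}$. Keep only $p$ and the $q_{k,f}$ with $k\in K$. Put $t_i=\tau_{\kappa_i}=(i+1)32^{\kappa_i}$. Under $p$, the probability of ever erring is at most $\sum_{i\ge1}e^{-(i+1)}<1/3$, so $T_A^*(p)=1$. Since $t_i\log t_i\le6(i+1)\kappa_i32^{\kappa_i}$, the claim again follows from (2). ●

## Proof of the Matching Code Theorem

Fix integers $k_1,k_2,\dots$ satisfying

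$$k_j\ge j+30,\qquad k_j\le k_{j+1}\le2^{k_j},$$

and put $N_j=2^{24+j}k_j$. *Stage* $j$ consists of the corpus sizes $N_j\le n<N_{j+1}$. Note that $N_{j+1}\le2^{2k_j}$. A corpus in stage $j$ is *short* if each of its sentences has length at most $2^{k_j}$. When a corpus or its size is under discussion, $k$ denotes the number $k_j$ of its stage.

THEOREM 2 (MATCHING CODE THEOREM) *Let $\mathcal P$ be any class of models, and let $A$ be a learner with $T_A$ finite on $\mathcal P$.*

*(a) There is a code such that, for all $j$ and all $q\in\mathcal P$ with $T_A(q)\le2^j$,*

$$\Pr\nolimits_q(\text{MDL errs on a short corpus at some time in stage } j)\le2^{-k_j}.$$

*(b) There is a code for which the mixture learner satisfies the same bound without the word "short".*

*Either code can be required to list any prescribed countable subset of $\mathcal P$.*

We first construct the costs.

LEMMA 1 *There is a function $v:\mathcal P\to[1,\infty)$ with the following property. For each $j$, writing $k=k_j$, there are functions $g$ and $c$ of the first $N_j$ sentences, where $g$ is a language or is undefined and $1\le c\le2^{24k^2}$, such that*

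$$\Pr\nolimits_q\big(g=\mathcal L(q)\text{ and }c\ge v(q)\big)\ge1-2^{-48k}\qquad\text{if }T_A(q)\le2^j, \tag{3}$$

$$\mathbb E_q\big[c\cdot\mathbf 1\{g\text{ is defined and }g\ne\mathcal L(q)\}\big]\le2^{1-12k}\,v(q)\qquad\text{for all }q\in\mathcal P. \tag{4}$$

PROOF. The learner has countably many possible outputs. For $q\in\mathcal P$ and $l\ge1$, let $\pi_l$ be the distribution of its output after $2^l$ sentences. Define a vector indexed by outputs:

$$e_l(a)=\min\{1,\max\{0,6\pi_l(a)-3\}\}.$$

At most one coordinate of $e_l$ is nonzero. If $2^l\ge T_A(q)$, then $e_l$ is the unit vector at $\mathcal L(q)$. Put

$$D_j=\sum_{l=2}^jk_l\,\|e_l-e_{l-1}\|_\infty,\qquad D=\lim_jD_j,\qquad v(q)=2^{24D}.$$

The limit is finite, and $D=D_j$ whenever $T_A(q)\le2^j$.

Now fix $j$. For each $l\le j$, cut the first $N_j$ sentences into $2^{24}k\,2^{j-l}$ blocks of size $2^l$. Let $\hat\pi_l$ be the empirical distribution of the learner's outputs on these blocks. Define $\hat e_l$ and $\hat D_j$ from $\hat\pi_l$ by the formulas above. Let $g$ be the output $a$ with $\hat e_j(a)>1/2$, if there is one, and let

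$$c=2^{24(\hat D_j+k/4)}.$$

Since $0\le\hat D_j\le(j-1)k\le k^2-k$, the bounds on $c$ hold.

Put $\Delta=\sum_{l\le j}\|\hat e_l-e_l\|_\infty$. Then $|\hat D_j-D_j|\le2k\Delta$. We claim that

$$\Pr\nolimits_q(\Delta>r/8)\le2^{-48kr}\qquad(r=1,2,\dots). \tag{5}$$

We use the inequality of Massart (1990): the empirical distribution function of $m$ i.i.d. real variables differs somewhere from the true one by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

Number the outputs by integers. Since $\sum_{i\ge0}2^{-i/4}<7$, the event $\Delta>r/8$ implies $\|\hat e_l-e_l\|_\infty>r2^{-i/4}/56$ for some $l=j-i$. Then $\|\hat\pi_l-\pi_l\|_\infty>r2^{-i/4}/336$, so the distribution functions differ somewhere by more than $r2^{-i/4}/672$. The union bound gives

$$\Pr\nolimits_q(\Delta>r/8)\le\sum_{i\ge0}2\exp(-74\,k\,r^2\,2^{i/2})\le2^{-48kr},$$

which is (5).

If $T_A(q)\le2^j$ and $\Delta\le1/8$, then $g=\mathcal L(q)$ and $\hat D_j+k/4\ge D$. This proves (3).

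For (4), suppose first that $\Delta\le1/8$ and $g=a\ne\mathcal L(q)$. Then $e_j(a)>0$, so $e_j(\mathcal L(q))=0$. That coordinate of $e_l$ eventually equals one, and $k_l\ge k$ for $l>j$. Hence $D\ge D_j+k$, and

$$c\le2^{24(D_j+k/2)}\le2^{-12k}v(q).$$

Suppose next that $r/8<\Delta\le(r+1)/8$ for some $r\ge1$. Then $c\le2^{6k(r+2)}v(q)\le2^{18kr}v(q)$. By (5), these cases contribute at most $v(q)\sum_{r\ge1}2^{-30kr}\le2^{-12k}v(q)$ to the expectation. Adding the two contributions proves (4). ●

PROOF OF THEOREM 2. For a corpus $x$ in stage $j$, evaluate $g(x)$ and $c(x)$ on its first $N_j$ sentences. Say that $x$ *fits* $q$ if $g(x)=\mathcal L(q)$ and $c(x)\ge v(q)$. Sums over $x$ below are restricted to corpora for which $g$ is defined.

Let $R_n$ be the number of short corpora of size $n$. Then $\log R_n\le n(2^k+1)\le2^{3k+1}$. For short $x$ of size $n$, set

$$\phi(x)=\frac{2^{-12k}}{c(x)R_n}.$$

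On the other corpora of size $n$, choose $\phi>0$ so that their sum of $\phi(x)c(x)$ is at most $2^{-12k}$.

For weights $w:\mathcal P\to[0,\infty)$, define the total cost and the *demand* at $x$ by

$$\|w\|=\sum_hw(h)v(h),\qquad d_w(x)=\phi(x)+\sum_{h:\,\mathcal L(h)\ne g(x)}w(h)h(x).$$

Weights of finite cost have countable support. By (4), the sum of $c(x)d_w(x)$ over corpora of any one size is at most $2^{1-12k}(1+\|w\|)$. A stage contains at most $2^{2k}$ sizes. Summing over all stages gives

$$\sum_x2^{8k+6}\,c(x)\,d_w(x)\le(1+\|w\|)\sum_j2^{7-2k_j}\le\frac{1+\|w\|}4. \tag{6}$$

Choose initial weights $w_0$, positive on the prescribed countable subset, with $\|w_0\|\le1/8$.

*Part (a): one step.* Call $x$ *exposed* if

$$w(h)h(x)\le4d_w(x)\quad\text{for every } h \text{ with }\mathcal L(h)=g(x).$$

A *violation at $n$* is a model $q$ that gives probability greater than $2^{-4k}$ to the short, exposed corpora of size $n$ that fit $q$.

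Starting from $w_0$, we repeatedly take the least $n$ with a violation, and a violating $q$. We maintain $\|w\|\le1/2$, which implies $\phi(x)\le d_w(x)\le1$.

From the violating set of corpora, discard those with $q(x)<2^{-4k-1}/R_n$. Probability at least $2^{-4k-1}$ remains. On the remaining corpora,

$$\frac{2^{-12k-24k^2}}{R_n}\le\frac{d_w(x)}{q(x)}\le2^{4k+1}R_n .$$

Because $\log R_n\le2^{3k+1}$ and $k\ge31$, this range is covered by at most $2^{4k}$ intervals of the form $(\theta/2,\theta]$. Hence there are $\theta>0$ and a set $U$ of remaining corpora such that

$$q(U)\ge2^{-8k-1},\qquad \theta/2<d_w(x)/q(x)\le\theta\quad(x\in U).$$

Increase $w(q)$ by $8\theta$. The cost increases by

$$8\theta v(q)\le2^{8k+4}\,\theta\,v(q)\,q(U)\le\sum_{x\in U}2^{8k+5}\,c(x)\,d_w(x),$$

where the demands are those before the step. Charge each term of the last sum to its corpus.

*The total cost.* After the step, $w(q)q(x)$ is at least eight times the charged demand, for every $x\in U$. Weights never decrease. So $x$ cannot be exposed again until its demand has doubled.

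The demands at which a corpus has been charged therefore sum to at most twice its current demand. By (6), after every step,

$$\|w\|\le\frac18+\frac{1+\|w\|}4 .$$

Thus $\|w\|\le1/2$, as required.

*The limit.* Each corpus is charged only finitely often, since its demand lies between $\phi(x)>0$ and $1$. There are finitely many short corpora of each size, so each $n$ is treated finitely often. We always treat the least violated size. Consequently, for each $n$, there is no violation at $n$ after some step.

Let $w_\infty$ be the increasing limit of the weights, or the final weights if the construction stops. Then $\sum_hw_\infty(h)\le\|w_\infty\|\le1/2$. On the support of $w_\infty$, define the code

$$L(h)=\lceil-\log w_\infty(h)\rceil .$$

Fix $n$. Take $w$ late enough in the construction that there is no violation at $n$, and that $d_{w_\infty}\le2d_w$ on the finitely many short corpora of that size. If such a corpus is not exposed under $w$, some $h$ with language $g(x)$ satisfies

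$$2^{-L(h)}h(x)\ge\tfrac12w(h)h(x)>2d_w(x)\ge d_{w_\infty}(x).$$

This exceeds the score of every model with another language, so MDL reports $g(x)$. For every $q$, the probability that the corpus of size $n$ is short, fits $q$, and produces an error is therefore at most $2^{-4k}$.

Fitting depends only on the first $N_j$ sentences. If $T_A(q)\le2^j$, then (3) and a union bound over the stage give error probability at most

$$2^{-48k}+2^{2k}2^{-4k}\le2^{-k}.$$

*Part (b).* Put

$$s_w(x)=\sum_{h:\,\mathcal L(h)=g(x)}w(h)h(x),\qquad \Phi(w)=\sum_x2^{4k}c(x)\min\{s_w(x),4d_w(x)\}.$$

The function $\Phi$ is nondecreasing in $w$, and (6) gives $\Phi(w)\le(1+\|w\|)/4$.

Consider the weights $w\ge w_0$ of finite cost with $\|w\|\le1/8+\Phi(w)$. This set contains $w_0$, and all its members have cost at most $1/2$. It also contains the pointwise supremum of any nonempty chain in it, because the cost of the supremum is the supremum of the costs and $\Phi$ is nondecreasing. By Zorn's lemma it has a maximal element $w$.

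Suppose some $q$ gives probability greater than $2^{-4k}$ to corpora of one size that fit $q$ and satisfy $s_w<4d_w$. A finite subset $U$ of them has the same property. Adding a sufficiently small $\theta>0$ to $w(q)$ increases $\Phi$ by at least

$$2^{4k}\theta\sum_{x\in U}c(x)q(x)\ge\theta v(q),$$

which is the increase in cost. This contradicts maximality.

Take $L=\lceil-\log w\rceil$. Whenever $s_w(x)\ge4d_w(x)$, the mixture learner reports $g(x)$. The union bound from part (a) completes the proof. ●

COROLLARY 1 *Suppose $T_A$ is finite on $\mathcal P$. Each of the following holds for a suitable code, with absolute implied constants. Here $|X|$ denotes the length of a sampled sentence.*

*(i) For every $q\in\mathcal P$ with $\lambda(q)=\mathbb E_q|X|<\infty$, we have $T^*_{\rm MDL}(q)=O(M\log M)$, where $M=T_A(q)+\lambda(q)+1$.*

*(ii) MDL almost surely identifies $\mathcal L(q)$ in the limit for every $q\in\mathcal P$ such that $\mathbb E_q[\log^\alpha(2+|X|)]<\infty$ for some $\alpha>1$.*

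*(iii) For every $q\in\mathcal P$, the mixture learner almost surely identifies $\mathcal L(q)$ in the limit, with settling time $O(T_A(q)\log(2T_A(q)))$.*

PROOF. For (i), take $k_j=3j+30$. By Markov's inequality, some corpus in stage $j$ fails to be short with probability at most $N_{j+1}\lambda(q)2^{-k_j}\le\lambda(q)2^{-j}$. Let $i$ be least with $2^i\ge6M$. The probability of any error from $N_i$ onward is at most

$$\sum_{j\ge i}\big(2^{-k_j}+\lambda(q)2^{-j}\big)\le(1+\lambda(q))2^{1-i}\le1/3,$$

and $N_i=O(M\log M)$.

For (ii), take $k_j=2^{j^2+5}$. The probability that some corpus in stage $j$ is not short is at most $N_{j+1}k_j^{-\alpha}\,\mathbb E_q[\log^\alpha(2+|X|)]$. This is summable in $j$ for every $\alpha>1$. Apply Theorem 2(a) and the Borel-Cantelli lemma.

For (iii), take $k_j=j+30$ in Theorem 2(b), sum over the stages with $2^j\ge T_A(q)$, and apply the Borel-Cantelli lemma. ●

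## Proof of the No Retreat Theorem

Here we write sentences over $\{0,1,\#\}$, encoding each symbol by two bits.

THEOREM 3 (NO RETREAT THEOREM) *There are context-free languages $S_0$ and $S_1=S_0\cup\{\#\}$, and a class consisting of one model $p$ with language $S_1$ and a family $(q_f)$ with language $S_0$, with the following properties.*

*(a) For each $0<\alpha<1$, the moments $\mathbb E[\log^\alpha(2+|X|)]$ are uniformly bounded over the class.*

*(b) The learner that guesses $S_0$ until it sees the sentence $\#$ identifies every member's language almost surely, with settling time at most two.*

*(c) There is a probability measure on the indices $f$ such that, for every code listing $p$, for almost every $f$, MDL almost surely converges to $S_1$ on sentences from $q_f$. Hence no code identifies the languages of the class.*

*(d) For every code listing $p$, every $\varepsilon>0$, and all sufficiently large $n$, there is a computable $q_f$ on which MDL errs at time $n$ with probability at least $1-\varepsilon$.*

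PROOF. Let

$$S_0=\{u\#y:\ u,y\in\{0,1\}^*,\ |u|\ge4,\ 1\le|y|\le|u|\}.$$

Draw $d\ge4$ with probability proportional to $(\log\log d)^3/(d\log^2d)$. Then draw a prefix $u$ uniformly from $\{0,1\}^d$, and independently draw $i$ uniformly from $\{1,\dots,d\}$. The auxiliary distribution $p_0$ produces $u\#y$ with $y$ uniform in $\{0,1\}^i$. The model $p$ produces $\#$ with probability $1/2$, and otherwise follows $p_0$.

A table $f$ assigns a string $f(u,i)\in\{0,1\}^i$ to each pair $(u,i)$. The model $q_f$ draws $u$ and $i$ as above. It takes $y=f(u,i)$ with probability $1-1/d$, and takes $y$ uniformly otherwise. Its language is $S_0$. The ratio $r_f=q_f/p_0$ satisfies

$$r_f(u\#y)\le2^i\ \text{ always},\qquad r_f(u\#y)=1/d\ \text{ if }y\ne f(u,i).$$

Part (a) follows from the convergence of $\sum_d(\log\log d)^3/(d\log^{2-\alpha}d)$. For (b), the learner never errs on $q_f$. On $p$, it errs at or after time $n$ with probability $2^{-n}$.

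For (c), choose all entries of $f$ independently and uniformly. Probabilities below include this choice. Call the first $n$ prefixes *good* if both of the following hold:

- Some prefix has length at least $2^{6n\log n}$.
- No prefix longer than $4\log n$ occurs twice.

For large $s$, we have $\Pr(\log d\ge s)\ge\gamma(\log s)^3/s$ with a constant $\gamma>0$. So the first condition fails with probability $\exp(-\Omega(\log^2n))$. The second fails with probability at most $n^22^{-4\log n}=n^{-2}$. Both bounds are summable.

Condition on good prefixes. Let $t$ be the first position of a longest prefix, and let $d$ be its length. Sentences with unrepeated prefixes use disjoint parts of $f$. They are therefore independent of each other and of the remaining sentences, and have the same conditional laws as under $p_0$. In particular, this applies to $x_t$.

For each listed $q_g$, put

$$Z_g=2^{\,n+L(p)-L(q_g)}\prod_{s\le n,\ s\ne t}r_g(x_s),\qquad Z=\sum_gZ_g .$$

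The model $q_g$ ties or beats $p$ exactly when $Z_g\,r_g(x_t)\ge1$.

In the product, each factor with prefix length at most $4\log n$ is at most $2^{4\log n}$. The other factors are independent and have mean one. Kraft's inequality gives

$$\mathbb E Z\le2^{L(p)+n+4n\log n}. \tag{7}$$

Now condition also on all sentences other than $x_t$. A table that disagrees with $x_t$ can tie or beat $p$ only if $Z\ge d$, and the indicator of this event is at most $Z/d$. For a given $g$, the probability that it agrees with $x_t$ and ties or beats $p$ is at most

$$\frac1d\sum_{i\ge1:\ 2^{-i}\le Z_g}2^{-i}\le\frac{2Z_g}d .$$

Thus the probability that any listed $q_g$ ties or beats $p$ is at most $3Z/d$. By (7) and the lower bound on $d$, its conditional expectation given good prefixes is at most

$$3\cdot2^{L(p)+n-2n\log n}.$$

This too is summable. The Borel-Cantelli lemma shows that, almost surely, MDL selects $p$ for all large $n$. Fubini's theorem gives the assertion for almost every $f$. A code that omits $p$ never reports $S_1$, so it also fails on the class. This proves (c).

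For (d), the preceding bounds show that, for all large $n$, some $f$ gives error probability at least $1-\varepsilon/2$ at time $n$. Replace $f(u,i)$ by $0^i$ for all sufficiently long $u$. This changes the law of the first $n$ sentences by at most $\varepsilon/2$ in total variation. The new table has a finite description, and the distribution of $d$ is computable, so the new model is computable. ●
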